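# TOTAL VARIATION EXPANSIONS FOR MONTE CARLO APPROXIMATIONS OF BAYESIAN ACTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian action can be approximated by minimizing an importance sampling estimate of the posterior expected loss. We study the law of this approximation when the loss is convex, but not necessarily differentiable, in an action of fixed finite dimension. We assume that the Bayesian action is an interior point, that the posterior expected loss has a continuous positive definite Hessian near it, and that the weighted gradient of the loss satisfies a moment condition and an absolute continuity condition. The normal limit is then shown to hold in total variation. Suppose also that the weighted gradient has a local envelope with three moments, and that its mean and covariance have two and one continuous derivatives, respectively. Then an explicit Edgeworth expansion holds over all Borel sets with error $o(m^{-1/2})$, where $m$ is the Monte Carlo sample size. Under further moment and smoothness conditions, imposed only on expectations, we obtain expansions of every order. The results are applied to accuracy measures and to a class of nondifferentiable losses.

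*Key words:* Bayesian action; convex loss; Edgeworth expansion; importance sampling; total variation.

## 1. INTRODUCTION

Optimal Bayesian decisions are often computed by simulation, and one would like to know the distribution of the simulation error. Let $\theta\in\Theta$ have prior density $\pi(\theta)$ with respect to a measure $\mu$, and let $f(x\mid\theta)$ be the likelihood of the data. Let $L(\theta,a)\ge0$ be the loss of an action $a\in\mathcal A\subset\mathbf R^q$. Up to a normalizing constant, the posterior expected loss is
$$\rho(a)=\int_\Theta L(\theta,a)f(x\mid\theta)\pi(\theta)\,d\mu,$$
and a Bayesian action $a^*$ is a minimizer of $\rho$. Shao (1989) studied the following approximation.

*Step 1.* Draw $\theta_1,\dots,\theta_m$ independently from a density $h$ that is positive wherever $\pi$ is, and put $w(\theta)=f(x\mid\theta)\pi(\theta)/h(\theta)$.

*Step 2.* Take for $a_m$ any measurable minimizer over $\mathcal A$ of
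$$\rho_m(a)=m^{-1}\sum_{i=1}^mL(\theta_i,a)w(\theta_i).$$

The data are fixed, and $P$ and $E$ refer to sampling from $h$. An event concerning $a_m$ is understood to fail if no minimizer exists. Write $T_m=m^{1/2}(a_m-a^*)$. Shao's Condition B requires a convex loss with two continuous derivatives near $a^*$, together with positive definiteness and integrability conditions. Under it, his Theorem 3 gives
$$T_m\to_d N(0,\Sigma),\tag{1.1}$$
with $\Sigma$ as in (2.1) below.

Differentiability of the loss is not needed for (1.1); see Haberman (1989), Niemiro (1992), Hjort and Pollard (1993) and, for constrained problems, Brunel (2025). Bentkus, Bloznelis and Götze (1997) bounded the error in (1.1) by $O(m^{-1/2})$ for $q=1$. Multivariate bounds over convex sets were obtained by Shao and Zhang (2022) under derivative or Lipschitz conditions on the gradient; see also Cai, Yang and Zhang (2026).

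Edgeworth expansions for minimum contrast estimators are classical when the criterion has several derivatives (Bhattacharya and Ghosh, 1978). Without derivatives they are known for particular estimators, such as sample quantiles (Reiss, 1976) and $L_1$ regression with random design (De Angelis, Hall and Young, 1993). Portnoy (2012) approximated the density of regression quantiles with relative error $O(m^{-1/2}(\log m)^{3/2})$. For a general convex loss the usual stochastic expansion is of little help, since the remainder after linearizing $T_m$ can have order $m^{-1/4}$.

In this article, under an additional absolute continuity condition, we strengthen (1.1) to convergence in total variation. Under further conditions on moments we identify the term of order $m^{-1/2}$ and then all subsequent terms. The loss may have kinks, and $q$ is arbitrary. To our knowledge, such results were not available for general convex losses.

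The proofs start from a Kac–Rice formula, as in Skovgaard (1990) and Almudevar, Field and Robinson (2000). The Hessian determinant in that formula is split into terms involving at most $q$ draws each. For regression quantiles this corresponds to the density formula of Koenker and Bassett (1978), which Portnoy (2012) used. Convexity makes all the terms nonnegative, so that those in which a draw is repeated can be discarded in a lower bound. The argument of Scheffé (1947) then supplies the upper bound.

Section 2 contains the main results, Section 3 applies them to measures of accuracy, and Section 4 treats an example. The main proofs are in the Appendix.

## 2. DISTRIBUTION OF THE MONTE CARLO APPROXIMATION

### 2.1. Convergence in Total Variation

Put $F(\theta,a)=L(\theta,a)w(\theta)$, so that $\rho(a)=EF(\theta,a)$. Let $\psi(\theta,a)$ be the gradient of $F(\theta,\cdot)$ at $a$ if it exists, and $0$ otherwise. Let $\mathbf N(r)$ be the open ball of radius $r$ about $a^*$, and let $\phi_V$ be the $N(0,V)$ density.

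**Condition C.** The following hold for some $c>0$.

C1. $\mathcal A$ is convex and contains $\mathbf N(c)$, $L(\theta,\cdot)$ is convex for each $\theta$, and $a^*$ minimizes $\rho$.

C2. $\rho$ is finite and twice continuously differentiable on $\mathbf N(c)$, and $\nabla^2\rho(a^*)$ is positive definite.

C3. There are $M(\theta),v(\theta)\ge0$ with $EM^2<\infty$ and $Ev<\infty$ such that every subgradient of $F(\theta,\cdot)$ at any $a\in\mathbf N(c)$ has norm at most $M(\theta)+v(\theta)\|a-a^*\|$.

C4. There are an integer $n$, a set $U\subset\Theta^n$ of positive probability and a constant $K$ such that, for all $a\in\mathbf N(c)$ and Borel sets $B$,
$$P\Big\{(\theta_1,\dots,\theta_n)\in U,\ \sum_{i=1}^n\psi(\theta_i,a)\in B\Big\}\le K\operatorname{vol}(B).$$

At each fixed $a\in\mathbf N(c)$ the gradient exists for almost every $\theta$, because the gap between the right and left partial derivatives of $F$ is nonnegative and has mean zero. Thus kinks are allowed if their position varies with $\theta$, and $E\psi(\theta,a)=\nabla\rho(a)$. Define
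$$S(a)=E[\psi(\theta,a)\psi(\theta,a)^{\mathsf T}],\quad \Sigma_1=S(a^*),\quad\Sigma_2=\nabla^2\rho(a^*),\quad\Sigma=\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}.\tag{2.1}$$
By C4, $\Sigma_1$ is positive definite.

**Theorem 1.** Under Condition C,
$$\sup_B\Big|P(T_m\in B)-\int_B\phi_\Sigma\Big|\to0.$$
Here and below, $B$ ranges over all Borel subsets of $\mathbf R^q$.

For an interior $a^*$, Shao's Condition B implies C1–C3, with $M=\|\psi(\theta,a^*)\|$ and $v$ a bound for the Hessian of $F$. The only added assumption is C4, and it cannot simply be dropped. With squared error loss and $h$ equal to a two-point posterior, Condition B holds but $T_m$ is discrete. Condition C4 is a locally uniform form of the condition of Prokhorov (1952) for sums.

There is a simple test for C4 when $\mu$ is Lebesgue measure. Suppose that $h$ is positive and continuous near points $\theta^1,\dots,\theta^n$, and that $\partial\psi/\partial\theta$ is jointly continuous near each $(\theta^i,a^*)$. Then C4 holds for small $c$ if
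$$\text{the columns of }\ \partial\psi(\theta^i,a^*)/\partial\theta,\quad i\le n,\ \text{ span }\mathbf R^q.\tag{2.2}$$
Indeed, let $U$ be a small box about $(\theta^1,\dots,\theta^n)$. As a function of $q$ suitable coordinates, the sum in C4 is one-to-one, with Jacobian determinant bounded away from zero.

### 2.2. The First Correction Term

Let $\rho_{ijl}$ be the third partial derivatives of $\rho$ at $a^*$. Put $S_{ij,l}=\partial S_{ij}(a^*)/\partial a_l$ and $\kappa_{ijl}=E[\psi_i\psi_j\psi_l](a^*)$. Let $\sigma^{ij}$ and $\rho^{ij}$ be the entries of $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$. With $z=\Sigma_1^{-1}\Sigma_2t$ and summation over repeated indices, define
$$\begin{aligned}P_1(t)={}&\rho_{ijl}\big(\rho^{ij}t_l-\tfrac12t_it_jz_l\big)-\tfrac16\kappa_{ijl}\big(z_iz_jz_l-3\sigma^{ij}z_l\big)\\&+S_{ij,l}\big[\tfrac12(z_iz_j-\sigma^{ij})t_l+\tfrac12\rho^{ij}z_l-\rho^{il}z_j\big].\end{aligned}\tag{2.3}$$

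**Theorem 2.** Suppose that Condition C holds with $v=0$ and $EM^3<\infty$. If $\rho$ is three times, and $S$ is once, continuously differentiable near $a^*$, then
$$\sup_B\Big|P(T_m\in B)-\int_B\phi_\Sigma\,(1+m^{-1/2}P_1)\Big|=o(m^{-1/2}).$$

No second derivative of the loss occurs in the assumptions or in (2.3). Since $P_1$ is odd, the exact size of the error in (1.1) follows:
$$m^{1/2}\sup_B\Big|P(T_m\in B)-\int_B\phi_\Sigma\Big|\to\frac12\int|P_1|\phi_\Sigma .$$

### 2.3. Expansions of Every Order

Fix a smooth probability density supported in the unit ball of $\mathbf R^q$. A superscript $\eta$ denotes convolution in $a$ with this density rescaled to radius $\eta$. Let $\psi^\eta$ and $H^\eta$ be the gradient and Hessian of $F^\eta(\theta,\cdot)$.

**Condition D.** There is a ball about $a^*$ on which, for every multi-index $\alpha$ and every minor $\Delta$ (including the empty minor $1$), each derivative of order $0,1,2,\dots$ of
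$$a\mapsto E\big[\psi^\eta(\theta,a)^\alpha\,\Delta(H^\eta(\theta,a))\big]$$
is bounded uniformly in small $\eta$.

This holds if $F(\theta,\cdot)$ is smooth and the local suprema of its derivatives have all moments. Section 4 shows that smoothness of the posterior and of $h$ can replace smoothness of the loss.

**Theorem 3.** Suppose that Conditions C and D hold, that $v=0$, and that $M$ has moments of all orders. Then there are polynomials $P_j$ with $P_j(-t)=(-1)^jP_j(t)$, the first being (2.3), such that for every $J\ge1$,
$$\sup_B\Big|P(T_m\in B)-\int_B\phi_\Sigma\Big(1+\sum_{j=1}^Jm^{-j/2}P_j\Big)\Big|=O(m^{-(J+1)/2}).$$

For sums of independent vectors, total variation expansions are treated in Bhattacharya and Rao (1976) and Bally and Caramellino (2016).

## 3. MEASURES OF ACCURACY

### 3.1. Excess Posterior Expected Loss

The cost of using $a_m$ in place of $a^*$ is proportional to $\rho(a_m)-\rho(a^*)$. Its distribution function has no correction term of order $m^{-1/2}$.

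**Corollary 1.** Under the conditions of Theorem 2, with $\xi\sim N(0,\Sigma)$,
$$\sup_y\big|P\{m[\rho(a_m)-\rho(a^*)]\le y\}-P\{\xi^{\mathsf T}\Sigma_2\xi/2\le y\}\big|=o(m^{-1/2}).$$

*Proof.* Put $\varepsilon=m^{-1/2}$ and use polar coordinates $t=\tau e$, where $e^{\mathsf T}\Sigma_2e=2$. Let $\gamma(e)=\rho_{ijl}e_ie_je_l/6$, and let $y=\tau_0^2$ with $0\le\tau_0\le\log m$. By convexity and Taylor's formula, the set $\{t:m[\rho(a^*+\varepsilon t)-\rho(a^*)]\le y\}$ is described by
$$\tau\le\tau_0-\tfrac12\varepsilon\gamma(e)\tau_0^2+o(\varepsilon)\tau_0^2,$$
uniformly in $e$ and $\tau_0$. Integrate $\phi_\Sigma(1+\varepsilon P_1)$ over this set. Both terms of order $\varepsilon$ are odd in $e$ and integrate to zero. The remainder is $o(\varepsilon)$ uniformly, by the decay of $\phi_\Sigma$. For $\tau_0>\log m$, both probabilities are $1-o(\varepsilon)$ by monotonicity. □

### 3.2. Independent Samples

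For nondifferentiable losses, Shao (1989) recommended repeating the computation and using the sample variance of the results. Fix $d\ge2$ and a vector $e\ne0$. From $d$ independent samples of size $m$, compute $d$ values of $e\cdot a_m$ and form the usual Student interval of level $1-\alpha$.

**Corollary 2.** This interval covers $e\cdot a^*$ with probability $1-\alpha+o(m^{-1/2})$ under the conditions of Theorem 2, and $1-\alpha+O(m^{-1})$ under those of Theorem 3.

*Proof.* Coverage means that the $d$ copies of $T_m$ lie in a fixed Borel subset of $\mathbf R^{qd}$, symmetric about the origin. This set has probability $1-\alpha$ under the product normal law. In the product of the $d$ expansions, the term of order $m^{-1/2}$ is odd and integrates to zero over the set. □

## 4. AN EXAMPLE

Let $\Theta=\mathcal A=\mathbf R^q$, let $\mu$ be Lebesgue measure, and let $L(\theta,a)=\ell(a-\theta)$. Here $\ell$ is convex, tends to infinity, and has at most polynomial growth. Suppose that $h$ and $w$ are smooth and positive, that $w$ tends to zero at infinity, and that $hw^j$ is a Schwartz function for every $j\ge1$. Logistic regression with a normal prior and a multivariate $t$ importance function is one instance.

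The function $\rho$ is the convolution of $\ell$ with $hw$, so it is smooth and has a minimizer. Its Hessian is positive definite because $hw>0$ and $\ell$ is affine on no line. In C3 we may take $v=0$ and $M=Cw(\theta)(1+\|\theta\|)^C$, which has all moments.

To check Condition D, let $j\ge1$ be $|\alpha|$ plus the order of $\Delta$. The expectation in question equals
$$\int(hw^j)(a-z)\,[\nabla\ell^\eta(z)]^\alpha\,\Delta(\nabla^2\ell^\eta(z))\,dz .$$
Every minor of a nonnegative definite $H$ is bounded in absolute value by $\det(I+H)$. The integral of $\det(I+\nabla^2\ell^\eta)$ over a unit ball is the volume of the image of that ball under $z\mapsto z+\nabla\ell^\eta(z)$. This volume grows at most polynomially with the center, uniformly in $\eta\le1$. All derivatives in $a$ fall on $hw^j$, and Condition D follows. Thus Theorem 3 applies whenever C4 holds.

Suppose in particular that $\ell$ is positively homogeneous and twice continuously differentiable on a dense open cone. Its gradients on this cone span $\mathbf R^q$. Otherwise they would all be orthogonal to some $u\ne0$, and letting $z\to u$ in $\ell(z)=\nabla\ell(z)\cdot(z-u)$ would give $\ell(u)=0$.

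Choose $z^1,\dots,z^q$ in the cone with independent gradients. On the ray $\theta=a^*-\tau z^i$, $\tau>0$, we have $\psi(\theta,a^*)=w(\theta)\nabla\ell(z^i)$, and $w$ is not constant there. Hence (2.2) holds. Expansions of every order are therefore valid for the sum, Euclidean and maximum norms, and for sums of asymmetric linear losses. None of these satisfies Shao's Condition B.

**Concluding Remarks**

(1) The dimension is fixed and $a^*$ is interior. We have not tracked the dependence of the constants on $q$.

(2) If $h$ is exactly the posterior and the loss has only finitely many slopes, C4 fails and our theorems do not apply.

(3) The results refine the distributional conclusion of Shao's Theorem 3 for $a_m$. They do not concern its almost sure rates or the estimated minimum loss.

## APPENDIX

**Notation and preliminaries.** Take $a^*=0$. Decrease $c$ so that, on $\mathbf N(c)$, the eigenvalues of $\nabla^2\rho$ are bounded above and away from zero. In Theorems 2 and 3 we also arrange that the assumed bounded or continuous derivatives are bounded on $\mathbf N(c/2)$. Shrink $U$ so that all $M(\theta_i)$ and $v(\theta_i)$ are bounded on it. Throughout, $m$ is large and $\eta<m^{-1/2}$. The positive constants $C$ and $c_0$ may change from line to line, but do not depend on $m$, $\eta$, $a$ or the test function.

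Let $1_m$ be the indicator of $\{M\le\sqrt m,\ v\le m\}$. A tilde marks quantities computed from the truncated function $\tilde F=1_m[F(\theta,a)-F(\theta,0)]$. Put
$$\Lambda=\sum_{i\le m}\tilde F(\theta_i,\cdot),\qquad e_m=mP(1_m=0).$$
Then $e_m$ is $o(1)$ in Theorem 1, $o(m^{-1/2})$ in Theorem 2, and $O(m^{-j})$ for all $j$ in Theorem 3. We shall use four elementary facts.

(a) Let $\Xi$ be smooth and convex on a ball. If two points have the same gradient, the Hessian is singular at both. By Sard's theorem, almost every $y$ in the range of $\nabla\Xi$ thus has a single preimage $a(y)$. For Borel $g\ge0$,
$$\int g(a,\nabla\Xi(a))\det\nabla^2\Xi(a)\,da=\int_{\text{range}}g(a(y),y)\,dy.\tag{A1}$$
Since $\Lambda$ has Lipschitz constant at most $Cm^2$,
$$\int_{\mathbf N(3c/4)}\det(I+\nabla^2\Lambda^\eta)\le Cm^{2q}.\tag{A2}$$

(b) Put $H_i=\tilde H^\eta(\theta_i,a)$. The polynomial $\det\sum x_iH_i$ has nonnegative coefficients. This known property of mixed discriminants (Bapat, 1989) follows from the Cauchy–Binet formula on writing each $H_i$ as a sum of nonnegative definite matrices of rank one.

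For $\mathcal I\subset\{1,\dots,m\}$, let $\Delta_{\mathcal I}$ be the sum of the coefficients of the monomials whose variables are exactly $x_i$, $i\in\mathcal I$. Then $\Delta_{\mathcal I}\ge0$ depends only on the draws in $\mathcal I$, and
$$\det\nabla^2\Lambda^\eta=\sum_{1\le|\mathcal I|\le q}\Delta_{\mathcal I}.$$
The determinant in (A2) has a decomposition of the same kind, with the empty set included. Put $Y_{\mathcal I}=\sum_{i\in\mathcal I}\tilde\psi^\eta(\theta_i,a)$, and write $\Delta_k,Y_k$ when $\mathcal I=\{1,\dots,k\}$.

Let $\tilde A=E\tilde H^\eta$ and $A=EH^\eta=(\nabla^2\rho)^\eta$, so that $0\le\tilde A\le A\le CI$. Since $\Delta_q$ is linear in each of $H_1,\dots,H_q$, for $i\le q$ we have
$$E\Delta_q=q!\det\tilde A,\qquad E(\Delta_q\mid\theta_i)=(q-1)!\operatorname{tr}\{\operatorname{adj}(\tilde A)H_i\}\le C\operatorname{tr}H_i.\tag{A3}$$

(c) Let $\omega(r)$ be the Lipschitz constant of $a\mapsto F(\theta,a)-\psi(\theta,0)\cdot a$ on $\mathbf N(\min(r,c))$. Then $\omega(r)\le2M+vr$, and $\omega(r)\to0$ a.s. as $r\to0$. For $\xi(\theta)\ge0$ and $s\le c\sqrt m/2$, the divergence theorem gives
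$$\int_{\|t\|<s}E[\xi\operatorname{tr}H^\eta(\theta,t/\sqrt m)]\,dt\le C\sqrt m\,s^{q-1}E[\xi\,\omega((s+1)/\sqrt m)].\tag{A4}$$

(d) Let $\int\varphi=1$, and suppose that $Eg(T_m)\ge\int g\varphi-\delta$ for all continuous $g:\mathbf R^q\to[0,1]$. Applying this to $1-g$ gives $Eg(T_m)\le\int g\varphi+\delta$. By regularity of finite Borel measures, $|P(T_m\in B)-\int_B\varphi|\le\delta$ for every $B$.

Now let $\chi(u;a)$ be the characteristic function of $\tilde\psi(\theta,a)$. Fix a smooth even function $b$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1$ and to $0$ for $\|u\|\ge2$. For $0\le k\le q$, put
$$p_k(y;a)=(2\pi)^{-q}\int e^{-\mathrm iu\cdot y}\chi(u;a)^{m-k}b(u)\,du .$$

**Lemma 1.** Under Condition C, for $a\in\mathbf N(c)$,
$$|\chi(u;a)|\le\exp\{-c_0\min(\|u\|^2,1)\},\qquad p_k(y;a)\ge-Ce^{-c_0m}.\tag{A5}$$
Moreover, if $g$ is continuous, $0\le g\le1$, and $g$ has compact support in $\mathbf N(c/2)$, then
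$$\limsup_{\eta\to0}\Big|Eg(a_m)-\sum_{k=1}^q\binom mk\int g(a)E[p_k(-Y_k;a)\Delta_k]\,da\Big|\le e_m+Ce^{-c_0m}.\tag{A6}$$

*Proof.* Conditionally on $U$, the sum in C4 has bounded density and bounded support, uniformly in $a$. Let $\chi_U$ be its characteristic function. By Plancherel's theorem, $\int|\chi_U|^2\le C$.

We have $1-|\chi_U(u)|^2=E[1-\cos(u\cdot D)]$, where $D$ is the difference of two independent copies of this sum. In a fixed ball, the points $z$ for which $u\cdot z$ is within $\delta\min(\|u\|,1)$ of $2\pi\mathbf Z$ have volume at most $C\delta$. Taking $\delta$ small gives $1-|\chi_U|^2\ge c_0\min(\|u\|^2,1)$. The first bound in (A5) follows from $|\chi|^n\le1-P(U)(1-|\chi_U|)$.

Divide the sample into $\lfloor m/n\rfloor$ blocks of length $n$, and mark the blocks that lie in $U$. Let $G$ be the event that at least $P(U)m/(2n)$ blocks are marked. Fix $\mathcal I$ with $|\mathcal I|=k\le q$, and define
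$$\Pi(B)=P\Big\{G,\ \sum_{i\notin\mathcal I}\tilde\psi(\theta_i,a)\in B\ \Big|\ \theta_i,\ i\in\mathcal I\Big\}.$$
By Hoeffding's inequality, the conditional probability of $G^c$ is at most $Ce^{-c_0m}$. Hence the Fourier transform $\hat\Pi$ satisfies $|\hat\Pi-\chi^{m-k}|\le Ce^{-c_0m}$.

Condition further on all marks, and on all draws except those in marked blocks disjoint from $\mathcal I$. This determines $G$, and on $G$ at least $c_0m$ independent blocks with law $P(\cdot\mid U)$ remain. So $|\hat\Pi|\le|\chi_U|^{c_0m}$, which is at most $Ce^{-c_0m}|\chi_U|^2$ for $\|u\|\ge1$. It follows that $\int|\hat\Pi-\chi^{m-k}b|\le Ce^{-c_0m}$. Thus $\Pi$ has a density that is uniformly within $Ce^{-c_0m}$ of $p_k(\cdot;a)$. This proves the second bound in (A5).

Let $\gamma_\sigma=\phi_{\sigma^2I}$ and $O=\mathbf N(3c/4)$. Gradients of a convex function converge at every point of differentiability, so $a\mapsto\tilde\psi(\cdot,a)$ is continuous into $L^1$. Consequently $\sup_OE\|\tilde\psi^\eta-\tilde\psi\|\to0$ as $\eta\to0$. Also, $p_k$ is bounded and Lipschitz in $y$ with constant $C$. Therefore
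$$E[1_G\gamma_\sigma(\nabla\Lambda^\eta(a))\mid\theta_i,\ i\in\mathcal I]=p_k(-Y_{\mathcal I};a)+O(e^{-c_0m}+\sigma)+o(1).\tag{A7}$$
Here $o(1)$ refers to $\eta\to0$ with $m$ and $\sigma$ fixed. The errors are uniform in $a\in O$ and in the conditioning values.

We next exclude ties, using the parametrization of Minty (1962). By (b), (A2) and (A7), for $\sigma\le1$,
$$\limsup_{\eta\to0}E\Big[1_G\int_O\gamma_\sigma(\nabla\Lambda^\eta)\det(I+\nabla^2\Lambda^\eta)\Big]\le Cm^{2q}.\tag{A8}$$
Suppose that $\Lambda$ attains its minimum over $\bar O$ throughout a compact segment in $O$ of length $l_0>0$. Let $\sigma$ be small, and let $y$ be at distance less than $\sigma$ from the segment. The minimizer of $\Lambda(a)+\|a-y\|^2/2$ over $\bar O$ is then at distance less than $\sigma$ from $y$, and so lies in $O$. The same is true for $\Lambda^\eta$ when $\eta$ is small. Hence $y=a+\nabla\Lambda^\eta(a)$ for some $a\in O$ with $\|\nabla\Lambda^\eta(a)\|<\sigma$.

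Apply (A1) to $\Lambda^\eta+\|a\|^2/2$. The lower limit, as $\eta\to0$, of the integral in (A8) is at least $c_0\sigma^{-q}l_0\sigma^{q-1}$, which diverges as $\sigma\to0$. By Fatou's lemma, such a segment almost surely does not exist on $G$.

So, almost surely on $G$, either $\Lambda$ has a unique minimizer $\hat a$ over $\bar O$, or all its minimizers are on $\partial O$. In the latter case let $\hat a$ be any of them, so that $g(\hat a)=0$. If no draw is truncated, convexity gives $g(a_m)=g(\hat a)$ in both cases. By (A1),
$$\int g(a)\gamma_\sigma(\nabla\Lambda^\eta)\det\nabla^2\Lambda^\eta\,da=\int g(a^\eta(y))\gamma_\sigma(y)\,dy,$$
where $a^\eta(y)$ minimizes $\Lambda^\eta(a)-y\cdot a$ over $\bar O$. As $(\eta,y)\to0$, every limit point of $a^\eta(y)$ minimizes $\Lambda$. The right side therefore lies in $[0,1]$ and tends to $g(\hat a)$ as $(\eta,\sigma)\to0$, almost surely on $G$.

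Multiply by $1_G$ and take expectations. On the left, decompose the determinant by (b) and use (A7). By (A2), the errors in (A7) are multiplied by at most $Cm^{2q}$ in total. Letting $\eta\to0$ and then $\sigma\to0$ proves (A6). □

The next lemma is a form of the classical local expansion (Bhattacharya and Rao, 1976). We prove it because uniformity is needed.

**Lemma 2.** Fix an integer $s\ge2$. Let $X$ have mean zero and covariance $V$, with $\|X\|\le C\sqrt m$ and $E\|X\|^s\le C$. Suppose that its characteristic function $\chi$ satisfies the first bound in (A5), and that $\delta_m=m^{-(s-1)/2}(1+E\|X\|^{s+1})$ is sufficiently small. For $k\le q$, put
$$\hat p_k(x)=(2\pi)^{-q}\int e^{-\mathrm iu\cdot x}\chi(u/\sqrt m)^{m-k}b(u/\sqrt m)\,du,\qquad W(x)=(1+\|x\|)^{-q-1}.$$
Then, uniformly in $X$ and $x$,
$$\hat p_k(x)=\phi_V(x)\sum_{\nu=0}^{s-2}m^{-\nu/2}Q_{\nu k}(x)+O(\delta_mW(x)).$$
Here $Q_{\nu k}$ is a polynomial in $x$, $V^{-1}$ and the cumulants of $X$, and has parity $\nu$ in $x$. In particular $Q_{0k}=1$ and, with $y=V^{-1}x$,
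$$Q_{1k}(x)=\tfrac16E[X_iX_jX_l]\,\big(y_iy_jy_l-3(V^{-1})_{ij}y_l\big).$$

*Proof.* The bound on $\chi$ implies $V\ge c_0I$. Let $\zeta=u+\mathrm iu'$, with $\|u\|\le3\sqrt m$ and $\|u'\|\le1$. For an independent copy $X'$ of $X$,
$$\begin{aligned}|\chi(\zeta/\sqrt m)|^2&=E\big[e^{-u'\cdot(X+X')/\sqrt m}\cos\{u\cdot(X-X')/\sqrt m\}\big]\\&\le1+C/m-c_0\big(1-|\chi(u/\sqrt m)|^2\big).\end{aligned}$$
Hence $|\chi(\zeta/\sqrt m)|^{m-k}\le Ce^{-c_0\|u\|^2}$.

For $\|u\|\le\log(1/\delta_m)$, Taylor's formula gives
$$(m-k)\log\chi(\zeta/\sqrt m)=(m-k)\sum_{j=2}^s\frac{\kappa_j(\mathrm i\zeta)}{j!\,m^{j/2}}+O\big(\delta_m(1+\|u\|)^C\big),$$
where $\kappa_j$ is the $j$th cumulant form. Exponentiate and collect powers of $m^{-1/2}$ to obtain
$$\chi(\zeta/\sqrt m)^{m-k}=e^{-\zeta\cdot V\zeta/2}\sum_{\nu=0}^{s-2}m^{-\nu/2}R_{\nu k}(\mathrm i\zeta)+O\big(\delta_me^{-c_0\|u\|^2}\big).$$
The polynomial $R_{\nu k}$ has parity $\nu$, with $R_{0k}=1$ and $R_{1k}=\kappa_3/6$. For $\log(1/\delta_m)<\|u\|\le3\sqrt m$ the same estimate holds, since both main terms are $O(e^{-c_0\|u\|^2})$.

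By Cauchy's estimates, the derivatives of the remainder up to order $q+1$ satisfy a bound of the same form at real points with $\|u\|\le2\sqrt m$. Removing the cutoff $b$ from the explicit term causes an exponentially small error. Fourier inversion, with $q+1$ integrations by parts, completes the proof. □

We now rescale. Put $\varepsilon=m^{-1/2}$, $a=\varepsilon t$, $\lambda=\nabla\rho(a)$ and $\tilde\lambda=E\tilde\psi(\theta,a)$. Let
$$\beta=\lambda/\varepsilon,\qquad\tilde\beta=\tilde\lambda/\varepsilon,\qquad Z_k=\varepsilon(Y_k-k\tilde\lambda),$$
and take $X=\tilde\psi(\theta,a)-\tilde\lambda$ in Lemma 2. From now on, $g$ is a continuous function of $t$ with values in $[0,1]$ and compact support in $\{\|t\|<c\sqrt m/2\}$. Lemma 1 says that, as $\eta\to0$, $Eg(T_m)$ is within $e_m+Ce^{-c_0m}$ of
$$\sum_{k=1}^q\binom mkm^{-q}\int g(t)E[\hat p_k(-\tilde\beta-Z_k)\Delta_k]\,dt.\tag{A9}$$
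By (A2) and (A5), the terms with $k<q$ sum to at least $-Ce^{-c_0m}$. The coefficient of the last term is $(1+O(m^{-1}))/q!$.

**Proof of Theorem 1.** Fix $R$, and let $g$ vanish for $\|t\|\ge R$. Put
$$M_m=M+(R+1)\varepsilon v,\qquad\omega_m=1_m\,\omega((R+1)\varepsilon).$$
By dominated convergence, $E[v^21_m]/m\to0$, so $M_m1_m\to M$ in $L^2$. Since $\omega_m\le2M_m1_m$ and $\omega_m\to0$ a.s., we get $\omega_m\to0$ in $L^2$. Since $\varepsilon M_m1_m$ is bounded and tends to zero, we get $\varepsilon E[M_m^31_m]\to0$. Finally,
$$\sqrt m\,E[M_m(1-1_m)]\le(e_mEM^2)^{1/2}+(R+1)E[v(1-1_m)]\to0.\tag{A10}$$
Thus $\operatorname{Cov}X\to\Sigma_1$ and $\tilde\beta\to\Sigma_2t$, uniformly in $\|t\|\le R$. Lemma 2 with $s=2$ gives
$$\hat p_q(-\tilde\beta-Z_q)\ge\phi_{\Sigma_1}(\Sigma_2t)-o(1)-C\|Z_q\|.$$
By (A3), and (A4) with $\xi=(1+M_m)1_m$,
$$\int_{\|t\|<R}E[\|Z_q\|\Delta_q]\,dt\le CE[(1+M_m)\omega_m]\to0.$$
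By (A10), and (A4) with $\xi=1-1_m$, we have $\int_{\|t\|<R}\|A-\tilde A\|\,dt\to0$. Also $A\to\Sigma_2$ uniformly.

Since $\phi_{\Sigma_1}(\Sigma_2t)\det\Sigma_2=\phi_\Sigma(t)$, the last term of (A9) yields $Eg(T_m)\ge\int g\phi_\Sigma-o(1)$, uniformly in $g$. As $R$ is arbitrary, a cutoff extends this to all continuous $g$ with values in $[0,1]$. Now apply (d). □

**Proof of Theorem 2.** All integrals in $t$ are over $\|t\|<c\sqrt m/2$. Call a function *negligible* if its $L^1$ norm is $o(\varepsilon)$, uniformly in $\eta$. Since $EM^3<\infty$,
$$E[M^j;M>\sqrt m]=o(\varepsilon^{3-j})\quad(0\le j\le3),\qquad E[M^4;M\le\sqrt m]=o(\sqrt m).$$
So truncation changes $\beta$ and $V=V(a)=\operatorname{Cov}\psi(\theta,a)$ by $o(\varepsilon)$, and the third cumulants by $o(1)$, uniformly in $a$. Lemma 2 applies with $s=3$ and $\delta_m=o(\varepsilon)$. Let $Q(\cdot;a)$ be its polynomial $Q_{1q}$, formed from the untruncated cumulants.

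We have $\|\beta\|\ge c_0\|t\|$, $\|Z_q\|\le2q$ and $Z_q=\varepsilon Y_q-q\varepsilon^2\tilde\beta$. Taylor's formula therefore gives
$$\begin{aligned}\hat p_q(-\tilde\beta-Z_q)={}&\phi_V(\beta)\big[1+\varepsilon Q(-\beta;a)-\varepsilon Y_q\cdot V^{-1}\beta\big]\\&+O\Big(W(t)\Big[o(\varepsilon)+\varepsilon^2\sum_{i\le q}M(\theta_i)^2\Big]\Big).\end{aligned}\tag{A11}$$
Summing (A4) over dyadic shells, we obtain
$$\int W(t)E[\xi\operatorname{tr}H^\eta]\,dt\le C\sqrt m\sum_{j\ge0}4^{-j}E[\xi\,\omega(2^{j+1}\varepsilon)].\tag{A12}$$
For $\xi=M^2$ the right side is $o(\sqrt m)$, by dominated convergence and $\omega\le2M$. In view of (A3), the remainder in (A11) is negligible after it is multiplied by $\Delta_q$ and averaged.

Put $\Gamma_l^\eta=E[\psi_l^\eta H^\eta]$, and let $\tilde\Gamma_l^\eta$ be its truncated version. By (A3), the $l$th coordinate of $E[Y_q\Delta_q]$ is $q!\operatorname{tr}\{\operatorname{adj}(\tilde A)\tilde\Gamma_l^\eta\}$. Taking $\xi=1-1_m$ and $\xi=M(1-1_m)$ in (A12) shows that
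$$W\|A-\tilde A\|\quad\text{and}\quad\varepsilon W\|\Gamma_l^\eta-\tilde\Gamma_l^\eta\|$$
are negligible. Also $\varepsilon\|\tilde\Gamma_l^\eta\|\le C$. We may thus replace first $\tilde A$ by $A$, and then $\tilde\Gamma_l^\eta$ by $\Gamma_l^\eta$. Up to a negligible function, the density multiplying $g$ in the last term of (A9) is
$$\phi_V(\beta)\Big[\{1+\varepsilon Q(-\beta;a)\}\det A-\varepsilon\sum_l(V^{-1}\beta)_l\operatorname{tr}\{\operatorname{adj}(A)\Gamma_l^\eta\}\Big].\tag{A13}$$

Now fix $m$ and let $\eta\to0$. Then $A\to\nabla^2\rho$ uniformly. Put $S^{[\eta]}=E[\psi^\eta(\psi^\eta)^{\mathsf T}]$. Symmetry of $H^\eta$ gives
$$(\Gamma_l^\eta)_{ij}=\tfrac12\big(\partial_iS^{[\eta]}_{jl}+\partial_jS^{[\eta]}_{il}-\partial_lS^{[\eta]}_{ij}\big).$$
This is the Christoffel identity familiar for smooth random fields (Adler and Taylor, 2007).

Since $a\mapsto\psi(\cdot,a)$ is continuous into $L^2$, we have $S^{[\eta]}\to S$ uniformly on $\mathbf N(c/2)$. By (A4) with $\xi=M$, the functions $\Gamma_l^\eta$ are bounded in $L^1(\mathbf N(c/2))$. Hence they converge, against continuous functions of compact support, to the continuous function
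$$(\Gamma_l)_{ij}=\tfrac12(\partial_iS_{jl}+\partial_jS_{il}-\partial_lS_{ij}).$$
We conclude that $Eg(T_m)\ge\int g\,d_m-o(\varepsilon)$ uniformly in $g$, where
$$d_m(t)=\phi_{V(a)}(\beta)\det\nabla^2\rho(a)\Big[1+\varepsilon Q(-\beta;a)-\varepsilon\sum_l(V(a)^{-1}\beta)_l\operatorname{tr}\{\nabla^2\rho(a)^{-1}\Gamma_l(a)\}\Big].$$

Note that $\beta=\int_0^1\nabla^2\rho(\tau\varepsilon t)t\,d\tau$, and that $V$ and $S$ have the same first derivatives at $0$. For fixed $t$, the ratio $(d_m-\phi_\Sigma)/(\varepsilon\phi_\Sigma)$ converges to the sum of five terms:

- $-\frac12\rho_{ijl}t_it_jz_l$, from $\beta$;
- $\rho_{ijl}\rho^{ij}t_l$, from the determinant;
- $\frac12S_{ij,l}(z_iz_j-\sigma^{ij})t_l$, from $V(a)$;
- $-\frac16\kappa_{ijl}(z_iz_jz_l-3\sigma^{ij}z_l)$, from $Q$;
- $S_{ij,l}(\frac12\rho^{ij}z_l-\rho^{il}z_j)$, from $\Gamma_l$.

Their sum is $P_1$. By the mean value theorem, $|d_m-\phi_\Sigma|/\varepsilon\le Ce^{-c_0\|t\|^2}$, so $d_m-\phi_\Sigma(1+\varepsilon P_1)$ is negligible.

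The function $\phi_\Sigma(1+\varepsilon P_1)$ has integral one and exponentially small tails. A cutoff extends the lower bound to all continuous $g$ with values in $[0,1]$, and (d) completes the proof. □

**Proof of Theorem 3.** By the Arzelà–Ascoli theorem, choose a sequence $\eta\to0$ along which all the functions in Condition D converge, with all their derivatives, on $\mathbf N(c/2)$. The empty minor shows that the moments of $\psi(\theta,a)$ are smooth with bounded derivatives. In particular, Theorem 2 applies.

By Laplace's expansion, $\Delta_k$ is a signed sum of products of $k$ minors, one from each of $H_1,\dots,H_k$. Without truncation, independence therefore makes $E[(Y_k-k\lambda)^\alpha\Delta_k]$ a polynomial in $\lambda$ and the functions of Condition D. It is uniformly bounded and converges uniformly to a smooth function $A_{k\alpha}(a)$ with bounded derivatives.

Truncation multiplies $Y_k^\alpha\Delta_k$ by the indicator that none of the $k$ draws is truncated. By (A1), it changes the expectation, in $L^1(\mathbf N(c/2))$, by at most
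$$CE\Big[\Big(\sum_{i\le k}M(\theta_i)\Big)^{|\alpha|+q};\ \max_{i\le k}M(\theta_i)>\sqrt m\Big].$$
This is $O(m^{-j})$ for every $j$, as are the changes in $\beta$ and in the cumulants.

Apply Lemma 2 with $s=J+2$ to every term of (A9), and expand in $Z_k$ to order $J$. Both remainders are $O(\varepsilon^{J+1}W(t))$ after multiplication by $\Delta_k$ and averaging, because $E[(1+\|Y_k\|^{2J+2})\Delta_k]\le C$. Hence, uniformly in $g$,
$$Eg(T_m)=\int g(t)\Psi(\varepsilon,t)\,dt+O(\varepsilon^{J+1}),$$
where
$$\Psi(\varepsilon,t)=\sum_{k=1}^q\binom mkm^{-q}\sum_{\nu\le J,\ |\alpha|\le J}\frac{(-1)^{|\alpha|}\varepsilon^{\nu+|\alpha|}}{\alpha!}\,\partial^\alpha(\phi_{V(a)}Q_{\nu k})(-\beta)\,A_{k\alpha}(a).$$
Here $Q_{\nu k}$ is formed from the untruncated cumulants at $a$.

Each $\binom mkm^{-q}$ is a polynomial in $\varepsilon^2$, while $a=\varepsilon t$ and $\beta=\int_0^1\nabla^2\rho(\tau\varepsilon t)t\,d\tau$. Thus $\Psi$ extends to a smooth function on $\{|\varepsilon|\le1,\ \|\varepsilon t\|<c/2\}$, and each of its derivatives in $\varepsilon$ is $O(e^{-c_0\|t\|^2})$ there. At $\varepsilon=0$ these derivatives are polynomials times $\phi_\Sigma(t)$, and $\Psi(0,t)=\phi_\Sigma(t)$.

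The substitution $(\varepsilon,t)\to(-\varepsilon,-t)$ fixes $a$ and reverses $\beta$. Since $\partial^\alpha(\phi_VQ_{\nu k})$ has parity $\nu+|\alpha|$, it leaves $\Psi$ unchanged. Taylor's formula in $\varepsilon$ now gives the stated expansion for the test functions $g$, with $P_j$ of parity $j$.

It remains to remove the restriction on the support of $g$. On the sphere $\|a\|=c/4$ we have $\rho(a)-\rho(0)\ge\delta$ for some $\delta>0$. Fix a finite net of this sphere with mesh $\delta/\{4(EM+1)\}$. By the Marcinkiewicz–Zygmund and Markov inequalities, the following two statements hold with probability $1-O(m^{-j})$ for every $j$:

- $m^{-1}\sum_iM(\theta_i)\le EM+1$;
- $\rho_m(a)-\rho_m(0)\ge\delta/2$ at every point of the net.

Then $\rho_m>\rho_m(0)$ on the whole sphere. By convexity, minimizers exist and all lie in $\mathbf N(c/4)$. A cutoff therefore extends the expansion to all continuous $g$ with values in $[0,1]$, and regularity extends it to Borel sets. Uniqueness of asymptotic expansions shows that the $P_j$ do not depend on $J$, and that $P_1$ is the polynomial of Theorem 2. □
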